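# Greedy Selection of Search Heuristics: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search that can afford only $d$ heuristics must choose them well. Rayner, Sturtevant and Bowling showed that choosing greedily secures more than a $1-1/e$ fraction of the best possible utility. Their proof establishes submodularity and monotonicity and then invokes a general approximation theorem. We give a self-contained proof from one observation about a single heuristic lookup. We then shorten the proof of their guarantee for sampled utility, improve its factor, and make explicit two assumptions without which it fails.

## 1 Introduction

The largest of several admissible heuristics is again admissible, but each heuristic costs memory and lookup time. Rayner *et al.* [2013] score a subset of heuristics by a weighted sum of the values it returns. Their main result, Theorem 1, says that greedy selection is near-optimal under this score. Their Theorem 2 extends the guarantee to scores computed on a sample of the states.

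In this paper we prove the main result directly. Consider adding one member of an optimal subset to the heuristics chosen so far. On any given query, none of these $d$ choices does harm, and one of them does as well as the whole optimal subset. The average choice therefore closes at least $1/d$ of the gap to the optimum, and the greedy choice is no worse than the average. Our proofs rely on no outside results.

## 2 Background

Greedy selection of heuristics has since been studied in classical planning [Lelis *et al.*, 2016] and alongside differentiable landmark selection [Le and Ngo, 2026]. As the latter work notes, the utility is a *facility location* objective. For such objectives, the factor $1-(1-1/d)^d$ is due to Cornuéjols *et al.* [1977], who used Lagrangian duality. Nemhauser *et al.* [1978] extended it to all monotonic submodular functions. The usual modern proof takes the submodular route [Williamson and Shmoys, 2011, Section 2.5; Alexanderian, 2025].

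The ideas we use also have a history. The geometric recurrence that ends our proof is the classical one. For maximum coverage, it follows from a pigeonhole argument [Hochbaum and Pathria, 1998]. Bounding the gains of optimal facilities one customer at a time is standard in the analysis of greedy augmentation [Charikar and Guha, 1999].

Closest to our argument is Young's analysis of $k$-medians [2000, Section 6]. He observes that drawing a random facility from a fractional solution moves the expected assignment cost a fixed fraction of the way to that solution's cost. Our line 4 is a deterministic, integral form of this observation. Our contribution is to show how little else the heuristic selection theorems need.

## 3 Greedy Selection of Search Heuristics

Let $C$ be a finite set of candidate heuristics and $D$ a finite, non-empty set of default heuristics. Each is a real-valued function on pairs of states $i,j\in\{1,\dots,n\}$. A subset $H\subseteq C$ answers a query with

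$$h^H(i,j)=\max_{h\in H\cup D}h(i,j). \tag{1}$$

### 3.1 Optimization Problem

Given weights $W_{ij}\ge 0$, the utility of $H$ is

$$\mathcal U(H)=\sum_{i,j}W_{ij}\,h^H(i,j)-\alpha,\qquad \alpha=\sum_{i,j}W_{ij}\,h^\emptyset(i,j), \tag{2}$$

so that $\mathcal U(H)\ge\mathcal U(\emptyset)=0$. Fix a budget $1\le d\le|C|$, and let $O$ maximize $\mathcal U$ among the subsets of $C$ of size $d$.

When the heuristics are admissible, maximizing $\mathcal U$ minimizes their weighted error against the true distances. The guarantee below does not require admissibility.

### 3.2 Approximation Guarantee

**Theorem 1** *Let $H_0=\emptyset$, and for $t=1,\dots,d$ let*

$$H_t=H_{t-1}\cup\Big\{\arg\max_{h\in C}\,\mathcal U(H_{t-1}\cup\{h\})\Big\}, \tag{3}$$

*with ties broken arbitrarily. Then $\mathcal U(H_d)\ge\big(1-(1-1/d)^d\big)\,\mathcal U(O)$, and this factor is greater than $1-1/e$.*

**Proof.** Write $H=H_{t-1}$ and fix a pair $(i,j)$. Each of the $d$ sets $H\cup\{h\}$ with $h\in O$ returns at least $h^H(i,j)$. The one with the largest $h(i,j)$ also returns at least $h^O(i,j)$. Hence

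$$\sum_{h\in O}h^{H\cup\{h\}}(i,j)\ \ge\ h^O(i,j)+(d-1)\,h^H(i,j). \tag{4}$$

It follows that

$$d\,\mathcal U(H_t)\ \ge\ \sum_{h\in O}\mathcal U(H\cup\{h\})\ \ge\ \mathcal U(O)+(d-1)\,\mathcal U(H). \tag{5}$$

The first inequality is the greedy rule. The second is line 4 summed with weights $W_{ij}$, less $d\alpha$ on each side. Rearranging,

$$\mathcal U(O)-\mathcal U(H_t)\ \le\ (1-1/d)\big(\mathcal U(O)-\mathcal U(H_{t-1})\big). \tag{6}$$

This gap starts at $\mathcal U(O)$, so after $d$ steps it is at most $(1-1/d)^d\,\mathcal U(O)$. Finally, $1-1/d<e^{-1/d}$. □

In particular, $\mathcal U(H_d)>(1-1/e)\,\mathcal U(O)$ unless $\mathcal U(O)=0$, in which case $H_d$ is optimal. This is the full statement of Theorem 1 of Rayner *et al.*, with arbitrary weights, candidates and defaults.

## 4 Sampled Utility

Summing over all pairs of states can be expensive, so Rayner *et al.* also analyze greedy selection on a sample. We recover that guarantee from Theorem 1 and one further inequality.

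### 4.1 Sample States

Partition the states into regions and choose one sample state in each. Let $\bar i$ be the sample in the region of $i$. The sample utility is

$$\overline{\mathcal U}(H)=\sum_{i,j}W_{ij}\big(h^H(\bar i,\bar j)-h^\emptyset(\bar i,\bar j)\big). \tag{7}$$

Collecting the terms that share a pair of samples gives the original definition. It also shows that $\overline{\mathcal U}$ has the form on line 2 with different non-negative weights, so Theorem 1 applies to it.

Let $\delta$ be the true distance, assumed finite. We call $h$ *consistent* if, for all $i,j,k$,

$$h(i,k)\le\delta(i,j)+h(j,k)\quad\text{and}\quad h(i,k)\le h(i,j)+\delta(j,k). \tag{8}$$

Both inequalities are preserved by taking maxima of heuristics. We measure the coarseness of the sample by $\epsilon=a+a'$, where

$$a=\sum_{i,j}W_{ij}\big(\delta(i,\bar i)+\delta(\bar j,j)\big),\qquad a'=\sum_{i,j}W_{ij}\big(\delta(\bar i,i)+\delta(j,\bar j)\big). \tag{9}$$

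Two details differ from the original presentation. It states only the first inequality on line 8, although its proof uses both. It also sets $\epsilon=2a$, and its proof treats $a$ and $a'$ as equal. They are equal whenever $\delta$ or $W$ is symmetric, and then the two definitions of $\epsilon$ agree. Appendix A shows that the bound can fail if either correction is omitted.

### 4.2 Optimality Analysis

**Theorem 2** *Suppose the heuristics in $C\cup D$ are consistent. Let $G$ be the result of $d$ greedy steps under $\overline{\mathcal U}$, and write $u=\overline{\mathcal U}(G)$ and $b=1-1/e$. Then $u\ge b\max_{|H|=d}\overline{\mathcal U}(H)$. If $u>\epsilon$, then also*

$$\mathcal U(G)\ \ge\ b\,\frac{u-\epsilon}{u}\;\mathcal U(O). \tag{10}$$

**Proof.** The first claim is Theorem 1 for $\overline{\mathcal U}$. For the second, let $c=b(u-\epsilon)/u\in[0,1]$. The function $f=c\,h^O+(1-c)\,h^\emptyset$ is a convex combination of consistent heuristics, so it is consistent. Line 8 gives

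$$f(i,j)\le f(\bar i,\bar j)+\delta(i,\bar i)+\delta(\bar j,j), \tag{11}$$

$$h^G(i,j)\ge h^G(\bar i,\bar j)-\delta(\bar i,i)-\delta(j,\bar j). \tag{12}$$

Therefore

$$\mathcal U(G)-c\,\mathcal U(O)=\sum_{i,j}W_{ij}\big(h^G(i,j)-f(i,j)\big)\ \ge\ u-c\,\overline{\mathcal U}(O)-\epsilon\ \ge\ 0. \tag{13}$$

The first inequality substitutes lines 11 and 12. The second holds because $c\,\overline{\mathcal U}(O)\le cu/b=u-\epsilon$ by the first claim. □

The original factor is $b(u-\epsilon)/(u+b\epsilon)$. When $u>\epsilon$, the factor on line 10 is at least as large, and it is strictly larger if $\epsilon>0$. When $u\le\epsilon$, the original bound says nothing beyond $\mathcal U(G)\ge0$.

## 5 Comparison of Proofs

The simplest earlier proof of Theorem 1 that we know is the submodular one. Written in full, as by Alexanderian [2025], it has five steps:

1. Prove that $\mathcal U$ is submodular, by comparing marginal gains on nested sets.
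2. Prove that $\mathcal U$ is monotonic, and pass from $O$ to $H\cup O$.
3. Order the members of $O$, and telescope from $H$ to $H\cup O$.
4. Use submodularity to bound each increment by a marginal gain at $H$.
5. Apply the greedy rule and solve the recurrence.

Our proof keeps the fifth step and replaces the other four with the weighted sum of line 4. It never forms $H\cup O$ or the intermediate sets, and it never compares the gains of one heuristic on two different sets. The saving is modest in length, since the standard proof is already short. It comes from the form of the lookup, so it does not extend to general submodular functions.

The other routes need additional tools. Duality requires a relaxation and a dual bound. The coverage argument requires first encoding real heuristic values as weighted sets. Young uses his observation together with a fractional solution, Wald's inequality and derandomization, in order to prove a different, bicriteria result.

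For Theorem 2, the original argument bounds $|\mathcal U-\overline{\mathcal U}|$ on every subset, repeats the submodularity and monotonicity reasoning, and applies a separate lemma to transfer approximation ratios. Line 13 instead compares $G$ with $O$ directly. It pays the sampling error only once, which is why the factor improves.

## 6 Conclusion

Greedy selection of heuristics is near-optimal because, on each query, a single member of the optimal subset is as good as all of it. Averaging over the members turns this fact into the classical recurrence. The sampled guarantee then follows, with a better factor, from consistency.

## A The Assumptions Behind Sampling

**Proposition 1** *With $\epsilon=2a$, the bound $\mathcal U(G)\ge b\frac{u-\epsilon}{u+b\epsilon}\,\mathcal U(O)$ can fail (i) on an undirected graph, if only the first inequality on line 8 is assumed, and (ii) on a directed graph, even if both are assumed.*

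**Proof.** Take states $1,2,3$, with regions $\{1\}$ and $\{2,3\}$ whose samples are $1$ and $2$. Let $W_{13}=1$ be the only non-zero weight, let $d=1$, and let $D$ contain only the zero heuristic. Let $C=\{h_2,h_3\}$, where $h_p(i,k)$ equals $\delta(i,p)$ if $k=p$ and $0$ otherwise. Both candidates are admissible, and both satisfy the first inequality on line 8 by the triangle inequality.

Suppose $\delta(1,2)=3$, $\delta(2,3)=1$ and $\delta(1,3)>0$. Since $\overline{\mathcal U}(H)=h^H(1,2)$, greedy selection returns $G=\{h_2\}$ with $u=3>2=2a$. The claimed factor is thus positive. But $\mathcal U(H)=h^H(1,3)$, so $\mathcal U(G)=0$ while $\mathcal U(O)=\delta(1,3)>0$.

For (i), these distances arise on the undirected path $1,2,3$ with edge costs $3$ and $1$.

For (ii), use the complete directed graph in which entering state $2$ costs $3$ and entering either other state costs $1$. It remains to check that $h_p(i,k)\le h_p(i,j)+\delta(j,k)$. If $k\ne p$, the left side is zero. If $j=k=p$, the two sides are equal. If $j\ne k=p$, then $\delta(j,p)$ is the cost of entering $p$, which is at least $\delta(i,p)$. □
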